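# THE LAGRANGIAN AS AN ACCEPTANCE TEST IN A TRUST REGION ALGORITHM: A SHARP THRESHOLD FOR CYCLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi's trust region algorithm for equality constrained minimization owes its global convergence to a penalty function. Its superlinear convergence rests on a second acceptance test, which asks for a decrease in the Lagrangian at the new multiplier. We determine how far the second test can do the work of the first.

Suppose that the radius is capped at a small value $r$, that each step achieves a fraction $\eta$ of the predicted decrease in the Lagrangian, and that the Hessian approximations are positive definite with eigenvalues in $[a,\beta]$. Suppose also that the iterates stay in a compact set on which the constraint gradients are independent. We identify a constant $\Gamma$ of the problem such that, for every $\Gamma'>\Gamma$ and all small $r$, the lower limit of the squared optimality residual is at most $\beta r^2\max\{0,\Gamma' r/\eta-a\}$. Cycles on a cubic problem show that $\Gamma$ cannot be replaced by a smaller number.

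Further examples show that the original algorithm, with its rule for skipping BFGS updates, can cycle in every neighborhood of the feasible set, and that the capped algorithm can fail on an open set of problems and starting points. Without a lower eigenvalue bound, no penalty term of smaller order than the constraint violation excludes cycling. Every linear term does, if the cap is small enough.

**1. Introduction.** Consider the problem $\min f(x)$ subject to $h(x)=0$, where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $m<n$. An algorithm for this problem needs a rule for accepting steps, and Vardi [13] uses two. His global theorem is proved for the penalty function $f+\sum\mu_i|h_i|$. This function can reject good steps near a solution, so his local theorem is proved for the test

$$L(x+s,v)<L(x,v),\qquad L(x,v)=f(x)+v^Th(x),\tag{1.1}$$

where $v$ is the multiplier computed together with the step $s$. He warns that the Lagrangian alone may cycle, and he proposes to keep global convergence by using (1.1) only near feasible points. Neither the warning nor the proposal is analyzed in [13].

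It is known that a merit function which changes from one iteration to the next can cause cycling. Chamberlain [5] gives examples for variable metric methods, and Ascher and Osborne [1] give one for nonlinear equations. These examples do not show whether short steps or small constraint violations remove the danger.

Methods that use the Lagrangian therefore add a safeguard. Chamberlain et al. [6] use a watchdog, and Ulbrich [12] uses a filter. Bielschowsky and Gomes [2] restore the iterates to a neighborhood of the feasible set that shrinks with the projected gradient. Powell and Yuan [11] use the exact penalty function of Fletcher [8], which needs derivatives at every trial point. The closest result we know to our convergence theorem is that of Boggs and Tolle [3]. They work near the feasible set with an augmented Lagrangian whose multiplier is frozen during the search, and they assume uniformly positive definite matrices and a large enough penalty. Facchinei et al. [7] and Gratton and Toint [9] control the step size without a merit function and use a penalty function only in the proof. We borrow this device.

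To our knowledge, the point at which the Lagrangian test stops being safe has not been determined. Our main result is an upper bound on the limiting residual, together with an example that attains it asymptotically, constants included. For small $a$ the worst-case critical radius is $\eta a/\Gamma$. For $a=0$ the worst residual is of order exactly $r^{3/2}$.

In §2 we state the algorithm and define $\Gamma$. The upper bound is proved in §3. In §4 we construct the matching example and two examples with the updating rule of [13]. In §5 we ask which penalty terms repair the test.

*Notation Convention:* Superscripts count iterations and are dropped within a single iteration, where $x^+=x+s$. Norms are Euclidean. We write $\nabla^2h[d,d]$ for the vector with components $d^T\nabla^2h_i\,d$.

**2. The algorithm.** Let $f$ and $h$ be twice continuously differentiable, and let $\Omega$ be a compact set on which $A=\nabla h(x)$ has rank $m$. Let $P$ be the orthogonal projector onto the null space of $A^T$, and put

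$$\hat v=-(A^TA)^{-1}A^T\nabla f,\qquad g=\nabla f+A\hat v=P\nabla f,\qquad w=A(A^TA)^{-1}h.$$

These functions of $x$ are continuously differentiable near $\Omega$. We measure optimality by the residual

$$e(x)=(\|g\|^2+\|w\|^2)^{1/2},$$

and we call $x$ *stationary* if $e(x)=0$.

Given a positive definite $B$ and $\lambda\ge0$, the step $s=s(\lambda)$ and the new multiplier $v=v(\lambda)$ of [13] solve

$$(B+\lambda I)s+\nabla f+Av=0,\qquad A^Ts+\alpha h=0,\tag{2.1}$$

where

$$\alpha=\min\Big\{1,\max\Big\{\frac1\lambda,\frac{\|B\|\,\|g\|}{\lambda^2\|w\|}\Big\}\Big\}.$$

We take $\alpha=1$ if $\lambda=0$ or $h=0$. The full quasi-Newton step is $s(0)$. By [13, Thm. 3.2], the continuous function $\|s(\lambda)\|$ decreases monotonically to zero.

We assume throughout that the matrices are positive definite and that

$$aI\preceq B^k\preceq\beta I.\tag{2.2}$$

The value $a=0$ is allowed, and means that no uniform lower bound is available. Note that $\alpha=1$ for $\lambda\le1$, while

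$$1/\lambda\le\alpha\le1,\qquad \lambda\alpha\|w\|\le\max\{\|w\|,\beta\|g\|/\lambda\}\qquad\text{for }\lambda>1.\tag{2.3}$$

The actual decrease in $L(\cdot,v)$ and the decrease predicted by its quadratic model are

$$\mathrm{ared}=L(x,v)-L(x+s,v),\qquad \mathrm{pred}=\tfrac12s^TBs+\lambda\|s\|^2.$$

The following is Algorithm II of [13] with a cap $r$ on the radius, a sufficient decrease parameter $\eta\in(0,1)$, and arbitrary matrices satisfying (2.2).

ALGORITHM L

*Step 1:* Choose $x^0$ and $B^0$, and set $k=0$.

*Step 2:* Set $\Delta=\min\{r,\|s(0)\|\}$.

*Step 3:* Find $\lambda$ with $\|s(\lambda)\|=\Delta$, taking $\lambda=0$ if possible.

*Step 4:* Test whether
$$\mathrm{ared}\ge\eta\,\mathrm{pred}.\tag{2.4}$$
If not, halve $\Delta$ and return to Step 3.

*Step 5:* Set $x^{k+1}=x^k+s$, choose $B^{k+1}$, increase $k$, and return to Step 2.

At a stationary point write $W=\nabla^2_{xx}L(x,\hat v(x))$. The test (2.4) does not obstruct fast convergence. Suppose that $x^k$ tends to a stationary point, that $a>0$, and that the full steps satisfy $(B^k-W)s=o(\|s\|)$, as in [13, (4.6)]. Then $\mathrm{ared}-\mathrm{pred}=o(\|s\|^2)$ and $\mathrm{pred}\ge a\|s\|^2/2$, so the full steps are eventually accepted.

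We now define the constant that governs cycling. Let $\mathcal K$ be the compact set of pairs $(x,d)$ such that $x\in\Omega$ is stationary and

$$\|d\|=1,\qquad A^Td=0,\qquad PWd=0.$$

Thus $d$ is a null vector of the reduced Hessian. Put

$$\Gamma=\max_{(x,d)\in\mathcal K}d^TW\,\mathrm{II}(d,d),\qquad \mathrm{II}(d,d)=-A(A^TA)^{-1}\nabla^2h[d,d],\tag{2.5}$$

with $\Gamma=0$ if $\mathcal K$ is empty. Here $\mathrm{II}$ is the second fundamental form of the feasible set.

The maximized expression is odd in $d$, so $\Gamma\ge0$. It vanishes when $W$ is positive semidefinite, since $d^TWd=0$ then gives $Wd=0$. A positive $\Gamma$ therefore requires curved constraints, a singular reduced Hessian and an indefinite $W$.

**3. Convergence properties.** In this section $x\in\Omega$ and $\|s\|\le r\le1$. We take $r$ so small that all steps stay in a fixed compact neighborhood of $\Omega$ on which $A$ has full rank. Constants $c,C>0$ depend only on $f,h,\Omega,\beta,\eta$. In particular they do not depend on $a$ or $r$. We write

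$$Q=\mathrm{pred}+\alpha\|w\|^2.$$

LEMMA 3.1. *The loop in Steps 3 and 4 is finite, and the accepted step satisfies*
$$Q\ge c\min\{e(x),r\}^2.\tag{3.1}$$
*Moreover, every step with $\lambda\le1$ satisfies $e(x)^2\le2(\beta+1)Q$.*

*Proof.* From (2.1) we obtain

$$g=-P(B+\lambda I)s,\qquad (I-P)s=-\alpha w,\qquad \hat v-v=(A^TA)^{-1}A^T(Bs-\lambda\alpha w).\tag{3.2}$$

Hence $\|g\|\le(\beta+\lambda)\|s\|$ and $\|w\|\le(1+\lambda)\|s\|$, so that

$$e(x)\le(1+\beta+2\lambda)\|s\|.\tag{3.3}$$

By (2.3) and (3.2), $v$ is bounded. Taylor's theorem then gives

$$\mathrm{ared}\ge s^T(B+\lambda I)s-C\|s\|^2\ge\mathrm{pred}-C\|s\|^2.$$

Since $\mathrm{pred}\ge\lambda\|s\|^2$, the test holds whenever $\lambda\ge C/(1-\eta)$.

If $e(x)=0$, then $s=0$ and there is nothing to prove. Otherwise (3.3) shows that the full step and every rejected step have length at least $ce(x)$. So the halving stops, and the accepted step has $\|s\|\ge\min\{r,ce(x)/2\}$.

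For $\lambda>1$ this gives (3.1), because $\mathrm{pred}\ge\|s\|^2$. For $\lambda\le1$ we have $\alpha=1$ and

$$\|g\|^2\le(\beta+1)s^T(B+\lambda I)s\le2(\beta+1)\,\mathrm{pred}.$$

This completes the proof.

We next compare ared with the decrease in Fletcher's function

$$\Phi(x)=f(x)+\hat v(x)^Th(x)+\rho\|h(x)\|^2.$$

LEMMA 3.2. *For each $\varepsilon\in(0,1)$ there are $\rho$ and $C_\varepsilon$ such that, for all sufficiently small $r$,*
$$\Phi(x^+)-\Phi(x)\le-\mathrm{ared}+\varepsilon\,\mathrm{pred}-\alpha\|w\|^2/\varepsilon+D.\tag{3.4}$$
*Here $D=0$ if $\lambda>1$, and*
$$D=(\hat v(x^+)-\hat v(x))^Th(x^+)+C_\varepsilon\|h(x^+)\|^2\qquad\text{if }\lambda\le1.$$

*Proof.* Write $h^+=h(x^+)=(1-\alpha)h+R$, where $\|R\|\le C\|s\|^2$. We have the identity

$$\Phi(x^+)-\Phi(x)=-\mathrm{ared}+(\hat v-v)^T(h^+-h)+(\hat v(x^+)-\hat v)^Th^++\rho(\|h^+\|^2-\|h\|^2).\tag{3.5}$$

Note that $\|Bs\|^2\le2\beta\,\mathrm{pred}$. For $\lambda>1$ we also have $\|g\|/\lambda\le(\beta+1)\|s\|\le(\beta+1)\sqrt{\mathrm{pred}}$. Therefore (2.3) and (3.2) give, for every $\lambda$,

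$$\|\hat v-v\|\le C(\sqrt{\mathrm{pred}}+\|h\|).$$

If $\lambda\le1$, the second term on the right of (3.5) is at most

$$\varepsilon\,\mathrm{pred}+C(\|h\|^2+\|h^+\|^2)/\varepsilon.$$

Since $\|w\|\le C\|h\|$, inequality (3.4) follows for large $\rho$, with $C_\varepsilon=\rho+C/\varepsilon$.

If $\lambda>1$, then $\|s\|^2\le\mathrm{pred}/\lambda\le\alpha\,\mathrm{pred}$. The second and third terms together are at most

$$\begin{aligned}
&C(\sqrt{\mathrm{pred}}+\|h\|)(\alpha\|h\|+\|s\|^2)+C\|s\|(\|h\|+\|s\|^2)\\
&\qquad\le C\big(\sqrt{\alpha\,\mathrm{pred}}\,\|h\|+\alpha\|h\|^2+r\,\mathrm{pred}\big)\\
&\qquad\le(\varepsilon/2+Cr)\,\mathrm{pred}+C\alpha\|h\|^2/\varepsilon.
\end{aligned}$$

By convexity $\|h^+\|^2\le(1-\alpha)\|h\|^2+\|R\|^2/\alpha$. So the last term of (3.5) is at most $-\rho\alpha\|h\|^2+C\rho r^2\,\mathrm{pred}$. Choosing first $\rho$ large and then $r$ small completes the proof.

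The term $D$ is the part of the change in $\Phi$ that the test does not see. It is of third order in the step, and it matters only along the directions in $\mathcal K$.

LEMMA 3.3. *Fix $\varepsilon\in(0,1)$ and $\kappa>0$. For all sufficiently small $r$, every step with $\lambda\le1$ satisfies*
$$D\le\varepsilon Q+\kappa\min\{e(x^+),r\}^2+\tfrac12(\Gamma+\varepsilon)\|s\|^3.$$
*If $\mathcal K$ is empty, the last term may be omitted.*

*Proof.* Suppose that the inequality fails for a sequence of steps with $r\to0$. These steps are nonzero. Since $\alpha=1$,

$$h(x^+)=\tfrac12\nabla^2h(x)[s,s]+o(\|s\|^2),$$

and so $D=O(\|s\|^3)$. Hence $Q$ and $\min\{e(x^+),r\}^2$ are both $O(\|s\|^3)$. Because $\|s\|^3=o(r^2)$, the minimum eventually equals $e(x^+)$. Together with Lemma 3.1, this shows that $e(x)$ and $e(x^+)$ are both $o(\|s\|)$.

Pass to a subsequence on which $x\to x^*$ and $s/\|s\|\to d$. Then $x^*$ is stationary, and the derivatives of $h$ and $g$ at $x^*$ in the direction $d$ vanish:

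$$A^Td=0,\qquad Wd+A\,\hat v'(x^*)d=0.$$

Thus $(x^*,d)\in\mathcal K$, which is already a contradiction if $\mathcal K$ is empty. Otherwise we use $\hat v'(x^*)d=-(A^TA)^{-1}A^TWd$ to obtain

$$\frac D{\|s\|^3}\to\tfrac12(\hat v'(x^*)d)^T\nabla^2h[d,d]=\tfrac12d^TW\,\mathrm{II}(d,d)\le\frac\Gamma2.$$

This contradiction completes the proof.

THEOREM 3.4. *Let $\Gamma'>\Gamma$. There are $r_0>0$ and $C_0$, depending only on $f,h,\Omega,\beta,\eta,\Gamma'$, such that the following holds for every run of Algorithm L that has $r\le r_0$, satisfies (2.2) and stays in $\Omega$.*

(i) *If $\Gamma'r\le\eta a$, or if $\mathcal K$ is empty, then $\sum_k\min\{e(x^k),r\}^2\le C_0$. In particular every accumulation point is stationary.*

(ii) *If $\Gamma'r>\eta a$, then*
$$\liminf_{k\to\infty}e(x^k)^2\le\beta r^2\Big(\frac{\Gamma'r}\eta-a\Big).\tag{3.6}$$

*Proof.* Choose $\varepsilon\in(0,\eta/4)$ so small that

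$$\frac{\Gamma+\varepsilon}{\eta-4\varepsilon}+\frac{\varepsilon(\Gamma+\varepsilon)}\beta<\frac{\Gamma'}\eta.\tag{3.7}$$

Let $\kappa=\varepsilon c$, with $c$ from (3.1), and put

$$\Psi=\Phi-\kappa\min\{e,r\}^2.$$

This function is bounded on $\Omega$, uniformly in $r$. The three lemmas and (2.4) give, for small $r$,

$$\Psi(x^+)-\Psi(x)\le-\varepsilon Q-\Big[(\eta-4\varepsilon)\,\mathrm{pred}+\Big(\frac1\varepsilon-3\varepsilon\Big)\alpha\|w\|^2-\frac{\Gamma+\varepsilon}2\|s\|^3\Big],\tag{3.8}$$

where the cubic term is absent if $\lambda>1$ or if $\mathcal K$ is empty.

Call a step *bad* if the bracket is negative. By (3.1), every other step decreases $\Psi$ by at least $\varepsilon c\min\{e(x),r\}^2$.

Put $t=(\Gamma+\varepsilon)r/(\eta-4\varepsilon)$. A bad step is nonzero and has $\lambda\le1$, so $\alpha=1$. Let $b=s^TBs/\|s\|^2$. Since $1/\varepsilon-3\varepsilon\ge1/(2\varepsilon)$, a bad step satisfies

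$$a\le b\le b+2\lambda<t,\qquad \|w\|^2\le\varepsilon(\Gamma+\varepsilon)r^3.$$

By (3.7), $t<\Gamma'r/\eta$. Hence there are no bad steps in case (i), and summing (3.8) proves that case.

In case (ii), if there are only finitely many bad steps, then $e(x^k)\to0$ in the same way. It remains to bound $e(x)$ at a bad step. From $(B-aI)(\beta I-B)\succeq0$ we get $\|Bs\|^2\le((a+\beta)b-a\beta)\|s\|^2$. Therefore

$$\|g\|^2\le\|(B+\lambda I)s\|^2\le\big(\beta(b-a)+(b+\lambda)^2\big)\|s\|^2\le\big(\beta(t-a)+t^2\big)r^2.$$

It follows that

$$e(x)^2\le\beta r^2\Big(t+\frac{\varepsilon(\Gamma+\varepsilon)r}\beta+\frac{t^2}\beta-a\Big).$$

Since $t^2=O(r^2)$, inequality (3.7) gives (3.6) for small $r$. This completes the proof.

Two comments are in order.

a) The theorem needs neither penalty parameters nor an exact search, but it does need a cap below the problem-dependent value $r_0$. If all reduced Hessians at stationary points are nonsingular, it needs no lower eigenvalue bound.

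b) If $\Omega=\{x:\|h(x)\|\le H\}$ with $H>0$, then for small $r$ a run that starts in $\Omega$ stays there. Indeed $\lambda\|s\|\le\|\nabla_xL(x,v)\|\le C$, so $\|s\|^2\le Cr\alpha$. Hence $\|h(x^+)\|\le(1-\alpha)H+Cr\alpha\le H$.

**4. Examples of cycling.** We use a symmetry to reduce a cycle to a single step, as Mascarenhas [10] does for the unconstrained BFGS method.

Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega=\exp(2\pi i/3)$. For real parameters $q$ and $\xi$, consider the problem in $x=(u,y,z)\in\mathbb C\times\mathbb C\times\mathbb R$ with

$$h=y-\xi^2u^2,\qquad f=\operatorname{Re}(uh+\xi^2\chi u^3)+\tfrac12z^2,\qquad \chi=q\omega-\omega^2.\tag{4.1}$$

The two real constraints have independent gradients everywhere. In this section $\xi=1$, and other values are used in §5. We write the multiplier as a complex number, so that $L=f+\operatorname{Re}(vh)$.

The orthogonal map $S(u,y,z)=(\omega u,\omega^2y,z)$ has order three. It preserves $f$ and multiplies $h$ by $\omega^2$. Suppose that an iteration with the matrix $B^0$ takes $x^0$ to $Sx^0$. Then

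$$x^k=S^kx^0,\qquad B^k=S^kB^0S^{-k}$$

is a periodic run on which ared, pred and $e$ are constant. Here $S^k$ denotes a power of $S$.

For $\sigma\in\mathbb C$ and $z_0\in\mathbb R$ put

$$u_0=\frac\sigma{\omega-1},\qquad x^0=\big(u_0,\ \xi^2(u_0^2-\omega\sigma^2),\ z_0\big),\qquad s=Sx^0-x^0.$$

LEMMA 4.1. *We have*
$$s=\big(\sigma,\ \tfrac13(\omega-4)\xi^2\sigma^2,\ 0\big),\qquad h(x^0)=-\omega\xi^2\sigma^2,\qquad h(x^0)+A^Ts=0.$$
*For the multiplier $v=-u_0+p$, where $p\in\mathbb C$,*
$$\nabla_xL(x^0,v)=\big(-\xi^2(q\bar\sigma^2+2\bar p\bar u_0),\ \bar p,\ z_0\big),\tag{4.2}$$
$$L(x^0,v)-L(Sx^0,v)=\xi^2\operatorname{Re}\big(\sigma^3+(1-\omega)p\sigma^2\big).\tag{4.3}$$

*Proof.* Since $(\omega-1)^2=-3\omega$, we have $3u_0^2=-\omega^2\sigma^2$. The formula for $s$ then follows from $1+\omega+\omega^2=0$.

Next, $h(Sx^0)=\omega^2h(x^0)=-\xi^2\sigma^2$. On the other hand $h(x^0+s)=h(x^0)+A^Ts-\xi^2\sigma^2$. So the linearized constraint holds.

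Finally,

$$L=\operatorname{Re}\big((u-u_0+p)h+\xi^2\chi u^3\big)+\tfrac12z^2.$$

The gradient of the real part of a holomorphic function is the conjugate of its derivative. Together with $\omega+\chi\omega^2=q$, this gives (4.2). The terms $u^3$ and $z^2$ have the same values at $x^0$ and $Sx^0$, which gives (4.3) and completes the proof.

To make $s$ a full quasi-Newton step we need a positive definite $B^0$ with $B^0s=-\nabla_xL(x^0,v)$. Given $a'>0$, put

$$\gamma=-\nabla_xL(x^0,v)-a's,\qquad B^0=a'I+\frac{\gamma\gamma^T}{\gamma^Ts}.\tag{4.4}$$

If $\gamma^Ts>0$, this matrix has the required property. Its eigenvalues are $a'$ and $a'+\|\gamma\|^2/\gamma^Ts$.

THEOREM 4.2. *Let $\eta\in(0,1)$ and $\beta>0$. Take $q=2/\eta$ and $\xi=1$ in (4.1), and let $\Omega$ be the closed unit ball. Then $\Gamma=2$. Let $0<\Gamma'<\Gamma$. For all sufficiently small $r$ and all $a\in[0,\Gamma'r/\eta]$, Algorithm L has a run of period three in $\Omega$ that satisfies (2.2), takes only full steps, and has*
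$$e(x^k)^2=\beta r^2\Big(\frac{\Gamma r}\eta-a\Big)+O(r^4)>\beta r^2\Big(\frac{\Gamma'r}\eta-a\Big)$$
*for every $k$. The error term is uniform in $a$.*

*Proof.* On the feasible set $f=\operatorname{Re}(\chi u^3)+z^2/2$ with $\chi\ne0$, so the origin is the only stationary point. There $W$ is the Hessian of $\operatorname{Re}(uy)+z^2/2$. The unit null vectors of the reduced Hessian are $d=(\delta,0,0)$ with $|\delta|=1$. For these,

$$\mathrm{II}(d,d)=(0,2\delta^2,0),\qquad d^TW\,\mathrm{II}(d,d)=2\operatorname{Re}\delta^3.$$

Hence $\Gamma=2$.

Choose $\sigma>0$ so that $\|s\|=r$. Then $\sigma=r+O(r^3)$. Take $p=0$ and $a'=a+r^2$. By (4.2), $\nabla_xL=(-q\sigma^2,0,z_0)$, and so

$$\gamma^Ts=r^2(qr-a)+O(r^4),\qquad \|\gamma\|^2=z_0^2+O(r^4).$$

Neither error term depends on $z_0$. Since $qr-a\ge(2-\Gamma')r/\eta$, the number $\gamma^Ts$ is positive and of order exactly $r^3$. We can therefore choose $z_0>0$ so that $\|\gamma\|^2=(\beta-a')\gamma^Ts$. The matrix (4.4) then has eigenvalues $a'$ and $\beta$, and

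$$z_0^2=\beta r^2(qr-a)+O(r^4).$$

By Lemma 4.1, $(s,v)$ solves (2.1) with $\lambda=0$. Moreover $\mathrm{pred}=q\sigma^3/2$ and $\mathrm{ared}=\sigma^3=\eta\,\mathrm{pred}$, so the step is accepted.

The $z$ direction lies in the null space of $A^T$. Also $g=P\nabla_xL$ and $w=O(r^2)$. Thus $e(x^0)^2=z_0^2+O(r^4)$, and this completes the proof.

Consequently neither the threshold in Theorem 3.4(i) nor the bound (3.6) holds on this problem for any $\Gamma'<\Gamma$. We do not claim that the bound is attained on every problem.

The matrices in Theorem 4.2 were chosen freely. We now turn to Algorithm II of [13] as published. It has no cap, tries the full step first, and accepts it if (1.1) holds. It applies the BFGS update if

$$s^T\big(\nabla_xL(x+s,v)-\nabla_xL(x,v)\big)\tag{4.5}$$

is positive, and otherwise leaves $B$ unchanged.

THEOREM 4.3. *Take $q=\xi=1$ in (4.1). For every sufficiently small $t>0$ there are a point $x^0=O(t)$ and a matrix $B^0=bI$, $b>0$, from which Algorithm II of [13] cycles with period three. On this cycle $\|h(x^k)\|=t^2$ and $B^k=B^0$. At each iterate the full step also maximizes ared over all $\lambda\ge0$.*

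*Proof.* Take $z_0=0$ and $|\sigma|=t$. Let $s_y$ be the second component of $s$, and put $\bar p=-bs_y$. By (4.2), the equation $bs=-\nabla_xL$ reduces to

$$\bar\sigma^2=b(\sigma+2\bar u_0s_y)=b\sigma N,\qquad N=1+\tfrac23(1-2\omega)t^2.$$

It is solved by $\arg\sigma=-\frac13\arg N$ and $b=t/|N|$. Then $\sigma=t+O(t^3)$ and $p=O(t^3)$.

The function $\ell(\tau)=L(x^0+\tau s,v)$ is a cubic polynomial. By (4.3),

$$\ell(1)-\ell(0)=-t^3+O(t^5),$$

so (1.1) holds. Also $\ell'(0)=-b\|s\|^2=-t^3+O(t^5)$. Since $\chi=i\sqrt3$, the leading coefficient of $\ell$ is $\ell_3=\operatorname{Re}((\chi-1)\sigma^3)=-t^3+O(t^5)$. The quantity (4.5) is therefore

$$\ell'(1)-\ell'(0)=2\big(\ell(1)-\ell(0)-\ell'(0)\big)+\ell_3=-t^3+O(t^5)<0.$$

The update is skipped. As $bI$ commutes with $S$, the run is periodic.

For the last assertion, note that $g$ and $w$ are $O(t^2)$ and that

$$s(\lambda)=-\alpha w-\frac g{b+\lambda}.$$

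If $\lambda>1$, then $s(\lambda)$ and $\nabla_xL(x^0,v(\lambda))$ are $O(t^2)$ by (2.3). Hence $\mathrm{ared}=O(t^4)$.

If $\lambda\le1$, put $\tau=b/(b+\lambda)$. Then

$$s(\lambda)=\tau s(0)-(1-\tau)w,\qquad v(\lambda)=\hat v+(b+\lambda)(A^TA)^{-1}h.$$

The $u$ component of $s(\lambda)$ is $\tau\sigma+O(t^3)$, and $\hat v=-u_0+O(t^3)$. Substitution in $L$ gives

$$\begin{aligned}
L(x^0,\hat v)-L(x^0+s(\lambda),\hat v)
&=\tau^3t^3-\operatorname{Re}\big(\chi((u_0+\tau\sigma)^3-u_0^3)\big)+O(t^5)\\
&=t^3\varphi(\tau)+O(t^5),
\end{aligned}$$

where $\varphi(\tau)=\tau^3+\frac32\tau(1-\tau)$. The left side is a cubic polynomial in $\tau$, so the estimate also holds for its derivative.

Replacing $\hat v$ by $v(\lambda)$ adds a term that is $O(t^4)$ and whose $\tau$-derivative is $O(t^5)$ on $[\frac12,1]$. Since $\varphi'\ge\frac34$, $\varphi(\frac12)=\frac12$ and $\varphi(1)=1$, the maximum is attained at $\tau=1$. This completes the proof.

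Thus no neighborhood of the feasible set is thin enough to make the switch proposed in [13] safe. The cycles lie inside any such neighborhood, where the penalty function is never consulted. We may alter $f$ outside the unit ball to make it coercive, with a Lipschitz Hessian, without affecting the run. The theorems of [13] are not contradicted: the global one uses the penalty function throughout, and the local one assumes a positive definite $W$.

We make no claim that these cycles are stable. The next example shows that failure can also be robust. In cylindrical coordinates $(\varrho,\theta,z)$ on $\mathbb R^3$, away from the axis, let

$$\zeta=\varrho-1+iz,\qquad h=\zeta\exp(i\theta),\qquad f=z.\tag{4.6}$$

The feasible set is the unit circle, and the constraint gradients are independent.

THEOREM 4.4. *Let $\eta\in(0,1)$, let $r$ be sufficiently small, and let $B^0=bI$ with $0<b\le r/8$. Apply Algorithm L to (4.6), with the updating rule of [13]. Every run that starts in the solid torus*
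$$U=\{x:\ |\zeta-r^2/2|\le(1-\eta)r^2/4\}$$
*stays in $U$, and so has no feasible accumulation point. For fixed $r$ and $b$, the same holds for all problems sufficiently close to (4.6) in the $C^2$ norm on $\{|\zeta|\le\frac12\}$.*

*Proof.* Let $x\in U$, so that $r^2/4\le\operatorname{Re}\zeta\le|\zeta|\le r^2$. Write $s_\varrho,s_\theta,s_z$ for the components of the step in the orthonormal cylindrical frame at $x$. For $\lambda\le1$, the solution of (2.1) is

$$s_\varrho+is_z=-\zeta\Big(1+\frac{is_\theta}\varrho\Big),\qquad s_\theta=\frac{\operatorname{Re}\zeta}{\varrho(b+\lambda)(1+|\zeta|^2/\varrho^2)}.$$

Its length decreases strictly, from more than $r$ at $\lambda=0$ to $O(r^2)$ at $\lambda=1$. The first trial step therefore has

$$\|s\|=r,\qquad s_\theta=r+O(r^3),\qquad b+\lambda=\frac{\operatorname{Re}\zeta}r+O(r^3).$$

Along $x+\tau s$, $0\le\tau\le1$, we have

$$\zeta(\tau)=(1-\tau)\zeta+\tfrac12\tau^2r^2+O(r^3),\qquad \theta(\tau)=\theta+\tau r+O(r^3).$$

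Here and below the error bounds also hold for the first $\tau$-derivative. In particular $x^+$ lies in the interior of $U$.

The Lagrangian is $\operatorname{Re}((v\exp(i\theta)-i)\zeta)$. The $\varrho$ and $z$ components of (2.1) give $v\exp(i\theta)=i+O(r^3)$. Hence

$$L(x+\tau s,v)=-\tau(1-\tau)\,r\operatorname{Re}\zeta-\tfrac12\tau^3r^3+O(r^4).$$

It follows that

$$\mathrm{ared}=\tfrac12r^3+O(r^4),\qquad \mathrm{pred}\le(b+\lambda)r^2\le\tfrac14(3-\eta)r^3+O(r^5).$$

Since $\eta(3-\eta)<2$, the test (2.4) holds strictly. The quantity (4.5) is

$$2r\operatorname{Re}\zeta-\tfrac32r^3+O(r^4)\le-\tfrac12\eta r^3+O(r^4)<0,$$

so $B$ is unchanged. Induction proves the first assertion.

The set $U$ is compact, the trial step depends continuously on the point and the problem, and all the conclusions about one iteration are strict. They therefore persist under small perturbations, as does the absence of feasible points in $U$. This completes the proof.

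The perturbed problems include $f=z+\epsilon x_1$ for small $\epsilon\ne0$. Its stationary points on the circle are one minimizer and one maximizer, both nondegenerate. So even when $\mathcal K$ is empty, the radius $r_0$ in Theorem 3.4(i) cannot be determined from bounds on the derivatives and on $(A^TA)^{-1}$ alone.

**5. Penalty terms.** In [13, §5] the penalty parameters are changed gradually into multipliers as the point becomes feasible. This suggests adding to the Lagrangian a penalty that fades near the feasible set. Such modifications replace (2.4) by

$$\mathrm{ared}\ge\eta\,\mathrm{pred}+E,\qquad |E|\le\psi\big(\|h(x)\|+\|h(x^+)\|\big),\tag{5.1}$$

where $\psi$ is a fixed function with $\psi(t)=o(t)$ as $t\to0$. The form (5.1) includes the augmented Lagrangian with any fixed penalty parameter and with the multiplier held at $v$. More generally it includes every term $\mu\|h\|^p$ with $p>1$, whether or not that term is counted in the predicted decrease.

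THEOREM 5.1. *Take $q=1$ in (4.1) and regard $\xi$ as a sixth real variable. For every $r>0$, $\beta>0$ and $\eta\in(0,1)$, and every test of the form (5.1), Algorithm L has a run on this problem that cycles through three infeasible points. The run takes only full steps, and its matrices satisfy $0\prec B^k\preceq\beta I$.*

*Proof.* Let $S$ fix $\xi$. Take

$$\sigma=\min\{1,r/2,\beta/19\},\qquad z_0=p=0,\qquad 0<\xi\le1.$$

The step of Lemma 4.1 has no $\xi$ component, so it still satisfies the linearized constraints. Its length lies between $\sigma$ and $2\sigma\le r$. Since $\chi u_0^3=\sigma^3/3$, the gradient with respect to $(u,y,z,\xi)$ is

$$\nabla_xL=\big(-\xi^2\sigma^2,\ 0,\ 0,\ \tfrac23\xi\sigma^3\big).$$

In (4.4) take $a'=\xi^2\sigma^3/(2\|s\|^2)$. Then

$$a'\le\sigma/2,\qquad \gamma^Ts=\xi^2\sigma^3/2,\qquad \|\gamma\|\le3\xi\sigma^2.$$

Hence $0\prec B^0\preceq19\sigma I\preceq\beta I$.

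At each of the three points, $\|h\|=\xi^2\sigma^2$ and $\mathrm{ared}=2\,\mathrm{pred}=\xi^2\sigma^3$. Thus

$$\mathrm{ared}-\eta\,\mathrm{pred}\ge\tfrac12\sigma\|h\|.$$

Now keep $\sigma$ fixed and take $\xi$ small. The right side then exceeds $\psi(2\|h\|)$, so all three steps are accepted. This completes the proof.

A linear term behaves differently, however small its coefficient. Consider the nondifferentiable augmented Lagrangian $L+\mu\|h\|$, whose acceptance of full steps was studied by Bonnans [4]. The corresponding test is

$$\mathrm{ared}+\mu\big(\|h(x)\|-\|h(x^+)\|\big)\ge\eta\big(\mathrm{pred}+\mu\alpha\|h(x)\|\big).\tag{5.2}$$

THEOREM 5.2. *Let $f,h,\Omega$ be as in §2 and let $\mu>0$. There are $r_0>0$ and $C_0$, depending only on $f,h,\Omega,\beta,\eta,\mu$, with the following property. Every run of Algorithm L with the test (5.2) that stays in $\Omega$ and has $r\le r_0$ and $0\prec B^k\preceq\beta I$ satisfies $\sum_k\min\{e(x^k),r\}^2\le C_0$.*

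*Proof.* We use the notation of Lemma 3.2. Since $\|h\|-\|h^+\|\ge\alpha\|h\|-C\|s\|^2$, the test (5.2) holds for all $\lambda$ above a fixed bound. So Lemma 3.1 remains valid, with $c$ depending on $\mu$.

Take $\varepsilon=\eta/4$. Choose $\nu\in(0,\eta\mu]$ so small that $\nu\|R\|\le\varepsilon\|s\|^2$ for all steps. By (3.4) and (5.2), an accepted step changes $\Phi+(\mu-\nu)\|h\|$ by at most

$$-(\eta-\varepsilon)\,\mathrm{pred}-\alpha\|w\|^2/\varepsilon+D+\nu\big((1-\alpha)\|h\|-\|h^+\|\big).$$

If $\lambda>1$, then $D=0$ and the last term is at most $\nu\|R\|\le\varepsilon\,\mathrm{pred}$. If $\lambda\le1$, the last term is $-\nu\|h^+\|$, while $D\le C(1+C_\varepsilon)r\|h^+\|\le\nu\|h^+\|$ for small $r$.

In both cases the change is at most $-\eta Q/2$. Summing and using (3.1) completes the proof.

A fixed linear term, however, brings back the rejection of good steps. Take

$$f=\tfrac12(x_1^2+x_2^2),\qquad h=x_2-Kx_1^2,\qquad B=I.$$

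Here $B$ is the exact Hessian of the Lagrangian at the solution. The full step from $(t,Kt^2)$ gives

$$x^+=O(t^2),\qquad \mathrm{ared}=\tfrac12t^2+O(t^4),\qquad |h(x^+)|=Kt^2+O(t^4).$$

If $2\mu K>1$, the test (5.2) rejects this step for all small $t\ne0$. Hence no fixed term $\mu\|h\|^p$, with $\mu\ge0$ and $p\ge1$, both excludes cycling for all bounded positive definite matrices and accepts the Newton step near every regular solution.

**REFERENCES**

[1] U. ASCHER AND M. R. OSBORNE, *A note on solving nonlinear equations and the natural criterion function*, J. Optim. Theory Appl., 55 (1987), pp. 147–152.

[2] R. H. BIELSCHOWSKY AND F. A. M. GOMES, *Dynamic control of infeasibility in equality constrained optimization*, SIAM J. Optim., 19 (2008), pp. 1299–1325.

[3] P. T. BOGGS AND J. W. TOLLE, *A strategy for global convergence in a sequential quadratic programming algorithm*, SIAM J. Numer. Anal., 26 (1989), pp. 600–623.

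[4] J. F. BONNANS, *Asymptotic admissibility of the unit stepsize in exact penalty methods*, SIAM J. Control Optim., 27 (1989), pp. 631–641.

[5] R. M. CHAMBERLAIN, *Some examples of cycling in variable metric methods for constrained minimization*, Math. Programming, 16 (1979), pp. 378–383.

[6] R. M. CHAMBERLAIN, M. J. D. POWELL, C. LEMARÉCHAL AND H. C. PEDERSEN, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Stud., 16 (1982), pp. 1–17.

[7] F. FACCHINEI, V. KUNGURTSEV, L. LAMPARIELLO AND G. SCUTARI, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity*, arXiv:1709.03384.

[8] R. FLETCHER, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970.

[9] S. GRATTON AND PH. L. TOINT, *ADSWITCH: a simple first-order algorithm for full-rank equality-constrained optimization*, arXiv:2510.16390.

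[10] W. F. MASCARENHAS, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Programming, 99 (2004), pp. 49–61.

[11] M. J. D. POWELL AND Y. YUAN, *A trust region algorithm for equality constrained optimization*, Math. Programming, 49 (1991), pp. 189–211.

[12] S. ULBRICH, *On the superlinear local convergence of a filter-SQP method*, Math. Programming, 100 (2004), pp. 217–245.

[13] A. VARDI, *A trust region algorithm for equality constrained minimization: convergence properties and implementation*, SIAM J. Numer. Anal., 22 (1985), pp. 575–591.
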